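# The Complexity of Finding a Stationary Point in Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian learning (SBL) estimates prior variances and a noise level by optimizing a marginal likelihood function (MLF). Recent algorithms are guaranteed to approach a stationary point, but such guarantees do not say whether one can be computed efficiently. We prove that computing an ε-stationary point, with ε written in binary, is CLS-complete, both for the flat hyperprior and for every fixed Inverse-Gamma hyperprior. For the flat hyperprior we prove three more results. First, hardness persists for dictionaries of condition number at most 1.6, where it is also NP-hard to find the relevance vectors of any local optimum. Second, without a bound on the condition number, approximating the weights within 1/3 is CLS-hard for stationary points and NP-hard for local optima. Third, from a suitable uniform start on well-conditioned dictionaries, the EM, MacKay and Min-Min iterations need exponentially many steps to reach constant accuracy.

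## 1. Introduction

Sparse Bayesian learning (Tipping, 2001) seeks a sparse weight vector in the model

$$y=\Phi w+\varepsilon,\qquad \Phi\in\mathbb R^{n\times m},\qquad \varepsilon\sim\mathcal N(0,\lambda I).$$

Each weight has a prior $w_i\sim\mathcal N(0,\gamma_i)$. The variances $\gamma$ and the noise level $\lambda$ are learned from the MLF, and $w$ is estimated by its posterior mean.

The MLF is not concave, so SBL algorithms aim for local solutions. Wang et al. (2024) introduced the Min-Min method, which updates $\gamma$ and $\lambda$ in closed form, and showed that it approaches a local optimum or saddle point from every start. Their theorem gives no running time. This leaves a basic question: can any algorithm reach such a point in polynomial time?

We answer this question in the worst case, with the noise level learned throughout. There are three contributions.

1. We show that computing a stationary point to a prescribed number of bits is CLS-complete. This holds for the objective of Wang et al. (2024) with any fixed positive rational hyperprior parameters, and for the classical flat hyperprior. A polynomial-time method for either would solve every problem in PPAD ∩ PLS.

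2. For the flat hyperprior, we show that coarse information about a solution is already hard to obtain. This covers the set of relevance vectors, even for well-conditioned dictionaries, and the weights up to error 1/3, for general dictionaries. Both tasks are CLS-hard for stationary points and NP-hard for local optima.

3. For the flat hyperprior, we give well-conditioned instances and a uniform start on which the EM, MacKay and Min-Min iterations take exponential time at constant accuracy. This bound needs no complexity assumption.

### 1.1. Related Work

**SBL Algorithms:** The MacKay and EM updates go back to MacKay (1992) and Tipping (2001). Wipf & Nagarajan (2007) derived a reweighted $\ell_1$ scheme, and Faul & Tipping (2001) optimized one variance at a time. Yu et al. (2024) compare convergence rates in the denoising case, and Ollila et al. (2026) prove a stationarity rate for successive convex approximation. Xiao & Slock (2026) describe regular stationary branches for Gaussian dictionaries. We know of no earlier hardness result for finding an arbitrary stationary point or local optimum of the MLF.

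**Global Optimization:** Wipf & Rao (2004) relate the noiseless global optimum to the sparsest representation, which is NP-hard to find (Natarajan, 1995). This does not constrain algorithms that accept any local solution.

**Continuous Local Search:** The class CLS was defined by Daskalakis & Papadimitriou (2011) and equals PPAD ∩ PLS (Fearnley et al., 2022). It contains hard problems under cryptographic assumptions (Hubáček & Yogev, 2017). We reduce from box-constrained quadratic programs (Fearnley et al., 2024). Our NP-hardness proofs follow the copositivity approach of Murty & Kabadi (1987) and Ahmadi & Zhang (2022). The new step is to realize these problems inside the MLF without creating any easy stationary point.

**Exponential Delays:** Chains in which each stage waits longer than the previous one are known for gradient descent (Du et al., 2017) and softmax policy gradient (Li et al., 2023). Section 4 builds such a chain for SBL.

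## 2. Methodology

### 2.1. Framework of SBL

Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$, $\Pi=\lambda I+\Phi\Gamma\Phi^T$ and $\gamma_0=\lambda$. SBL minimizes

$$\mathcal L(\gamma,\lambda)=\log|\Pi|+y^T\Pi^{-1}y+\sum_{i=0}^m\Big(c\log\gamma_i+\frac{\beta}{\gamma_i}\Big).$$

We consider two cases.

- **Inverse-Gamma hyperprior.** Here $c=2a_0+2$ and $\beta=2b_0$ for fixed positive rationals $a_0,b_0$, and all variables are positive. This is the objective of Wang et al. (2024).
- **Flat hyperprior.** Here $c=\beta=0$, $\lambda>0$ and $\gamma\ge0$. We require that $\Phi$ has no zero column and that $y\notin\operatorname{range}\Phi$, so a minimizer exists. The columns with $\gamma_i>0$ are the *relevance vectors*.

Write $\phi_i$ for the columns of $\Phi$, and put

$$z_i=\phi_i^T\Pi^{-1}\phi_i,\quad u_i=\phi_i^T\Pi^{-1}y\quad(i\ge1),\qquad z_0=\operatorname{tr}\Pi^{-1},\quad u_0=\|\Pi^{-1}y\|.$$

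The posterior mean has entries $\mu_i=\gamma_iu_i$, and the residual is $r=y-\Phi\mu=\lambda\Pi^{-1}y$. Differentiation gives

$$D_i:=\gamma_i\frac{\partial\mathcal L}{\partial\gamma_i}=D_i^+-D_i^-,\qquad D_i^+=\gamma_iz_i+c,\qquad D_i^-=\gamma_iu_i^2+\frac\beta{\gamma_i}.$$

We often use the following facts:

- $\gamma_iz_i\le1$ and $\gamma_iu_i^2=\mu_i^2/\gamma_i$ for $i\ge1$;
- $\lambda z_0\le n$ and $\lambda u_0^2=\|r\|^2/\lambda$;
- $\|r\|\le\|y\|$.

The Min-Min update is $\gamma_i\leftarrow\gamma_i\sqrt{D_i^-/D_i^+}$ for $0\le i\le m$, with zero variances left at zero.

### 2.2. Analysis of $\mathcal L(\gamma,\lambda)$

**Definition 2.1.** A point is *ε-stationary* if $|D_i|\le\epsilon$ for $0\le i\le m$ and, in the flat case, $u_i^2\le(1+\epsilon)z_i$ for $1\le i\le m$. It is *stationary* if this holds with $\epsilon=0$.

The extra flat condition says that no variance should be increased, even one that is currently zero. Thus stationary points are exactly the KKT points. The next elementary lemma shows that moderate accuracy can be reached.

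**Lemma 2.2.** *Let $0<\epsilon\le1$, and let $\Delta$ be the initial value of $\mathcal L-\inf\mathcal L$. Run Min-Min, with one change in the flat case: whenever some $i\ge1$ has $u_i^2>(1+\epsilon)z_i$, instead increase that $\gamma_i$ by $(u_i^2-z_i)/z_i^2$. Then an ε-stationary point is reached within $4(n+c+1)\Delta/\epsilon^2$ steps.*

*Proof.* The Min-Min majorizer (Wang et al., 2024) is a constant plus $\sum_i(D_i^+t_i+D_i^-/t_i)$, where $t_i$ is the ratio of the new $\gamma_i$ to the old one. Minimizing it lowers $\mathcal L$ by at least $\sum_i(\sqrt{D_i^+}-\sqrt{D_i^-})^2$. This is at least $\epsilon^2/(4(n+c+1))$ if some $|D_i|>\epsilon$.

The single-coordinate step is that of Faul & Tipping (2001). With $\varrho=u_i^2/z_i$, it lowers $\mathcal L$ by $\varrho-1-\log\varrho\ge\epsilon^2/6$. □

**Lemma 2.3.** *For both hyperpriors, computing an ε-stationary point from rational $\Phi,y,\epsilon$ is in CLS.*

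*Proof.* The mean $\mu$ is a weighted least-squares solution of $\Phi w=y$, $w=0$. It is therefore a convex combination of solutions of nonsingular square subsystems (Ben-Tal & Teboulle, 1990). Hence $\|\mu\|_\infty\le\Theta$ for a bound $\Theta$ of polynomial bit length.

In the Inverse-Gamma case, $D_i\le-1$ at $\gamma_i=\beta/(n+c+1)$, and $D_i\ge c/2$ at $\gamma_i=2(\Theta^2+\|y\|^2+\beta)/c$. These values define a box.

In the flat case, let $d$ be the distance from $y$ to $\operatorname{range}\Phi$. Then $D_0\le-1$ at $\lambda=d^2/(n+1)$, and $D_0\ge1/2$ at $\lambda=2\|y\|^2$. Restrict $\lambda$ to this interval and $\gamma$ to $[0,U]^m$. On the face $\gamma_i=U$,

$$D_i\ge\frac{U\|\phi_i\|^2}{2\|y\|^2+U\|\Phi\|_F^2}-\frac{\Theta^2}{U},$$

which is positive for a suitable $U$ of polynomial bit length.

In both cases, a sufficiently accurate KKT point on the box avoids the added faces and is ε-stationary. Polynomially many bits of accuracy suffice. On the box, $\mathcal L$ and its gradient can be evaluated to any precision in polynomial time, and the gradient has a Lipschitz constant of polynomial bit length. Projected gradient descent on a fine grid puts the problem in PLS. The fixed-point problem for the projected gradient map puts it in PPAD. Finally, CLS = PPAD ∩ PLS (Fearnley et al., 2022). □

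### 2.3. Quadratic and Quartic Programs

Call $x\in[0,1]^k$ an *ε-KKT point* of $f$ if, for every $j$,

$$x_j>\epsilon\ \Rightarrow\ \partial_jf(x)\le\epsilon,\qquad\qquad x_j<1-\epsilon\ \Rightarrow\ \partial_jf(x)\ge-\epsilon.$$

On the orthant $x\ge0$, the last inequality is required for all $j$.

Fearnley et al. (2024) prove that finding an ε-KKT point of a rational quadratic on $[0,1]^k$ is CLS-complete when ε is given in binary. Their definition uses the thresholds $0$ and $1$. Rounding nearby coordinates to the boundary shows that the two versions are equivalent.

In each reduction, $O(\cdot)$ hides a factor $2^{\operatorname{poly}(\ell)}$, where $\ell$ is the length of the instance being reduced. This factor is independent of the small and large parameters that the reduction introduces. Those parameters can therefore be chosen with polynomially many bits. All quadratic forms have symmetric matrices.

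**Lemma 2.4.** *Finding an ε-KKT point is CLS-hard for each of the following classes:*

*(a) quadratics $x^TMx+q^Tx$ on the orthant, with $x^TMx\ge\|x\|^2$ for $x\ge0$;*

*(b) quadratics on $[0,1]^k$ in which all squares $x_j^2$ have the same positive coefficient.*

*Proof.* Start with $f(x)=x^TMx+q^Tx$ on the box, and let $\Lambda$ be large.

(a) Use $f(x)+\Lambda\|x+\bar x-\mathbf 1\|^2$ on the orthant. Its quadratic part has the required bound. At an ε-KKT point, put $d_j=2\Lambda(x_j+\bar x_j-1)$. Then $d_j\ge-\epsilon$.

If $x_j>\epsilon$, then $\partial_jf+d_j\le\epsilon$. This gives $\partial_jf\le2\epsilon$ and $\|x\|_\infty\le1+O(1/\Lambda)$. If $x_j<1-2\epsilon$, then $\bar x_j>\epsilon$, so $d_j\le\epsilon$ and $\partial_jf\ge-2\epsilon$. Clipping $x$ to the box gives an $O(\epsilon+1/\Lambda)$-KKT point of $f$.

(b) Use $\Lambda\|x-x'\|^2+x^TMx'+q^Tx$ on $[0,1]^{2k}$. At an ε-KKT point, the condition on the larger of $x_j,x_j'$ gives $|x_j-x_j'|\le\epsilon+O(1/\Lambda)$. The two partial derivatives sum to $(M(x+x'))_j+q_j$. Hence $x$ is an $O(\epsilon+1/\Lambda)$-KKT point of $f$. □

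The Inverse-Gamma objective has no boundary solutions, so it needs an unconstrained source problem. Write $\xi^{\circ3}$ for the entrywise cube.

**Lemma 2.5.** *Given a rational symmetric $M$, a rational $q$, and ε in binary, it is CLS-hard to find $\xi$ with $\|\xi^{\circ3}+M\xi+q\|_\infty\le\epsilon$.*

The proof is in Appendix C.

## 3. Theoretical Analysis

In this section, inputs are rational and written in binary. The condition number of $\Phi$ is the ratio of its extreme singular values. Each task accepts *any* point of the stated kind.

**Theorem 3.1.** *For every fixed Inverse-Gamma hyperprior, and for the flat hyperprior, computing an ε-stationary point of $\mathcal L$ is CLS-complete. For the flat hyperprior, it remains CLS-hard when $\Phi$ has full column rank and condition number at most $1.6$.*

Thus, unless every problem in CLS is solvable in polynomial time, no SBL algorithm has running time polynomial in the input length and $\log(1/\epsilon)$.

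**Theorem 3.2.** *Consider the flat hyperprior and dictionaries of full column rank with condition number at most $1.6$. Computing the set of relevance vectors of some stationary point is CLS-hard. Computing that set for some local minimizer of $\mathcal L$ is NP-hard.*

**Theorem 3.3.** *Consider the flat hyperprior, with all entries of $\Phi$ and $y$ in $[-2,2]$. Computing $\hat w$ such that $\|\hat w-\mu\|_\infty\le1/3$ at some stationary point is CLS-hard. Computing such a $\hat w$ for some local minimizer of $\mathcal L$ is NP-hard.*

Membership in CLS is Lemma 2.3. Appendix A proves Theorem 3.2 and the flat case of Theorem 3.1. Appendix B proves Theorem 3.3 and the Inverse-Gamma case.

The reductions begin with independent pairs of columns, each tuned so that the curvature vanishes in one direction. Small couplings between pairs then impose a chosen quadratic form on these directions. The main work is to exclude all other stationary points, including those created by the learned noise level.

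## 4. Connection to the Classical Update Rules

We now turn to constant accuracy and the flat hyperprior. Put $\varrho_i=u_i^2/z_i$. The three standard rules are as follows.

| Method | Update of $\gamma_i$, $i\ge1$ | Update of $\lambda$ |
|---|---|---|
| Min-Min | $\gamma_i\sqrt{\varrho_i}$ | $\lambda\sqrt{\varrho_0}$ |
| MacKay | $\gamma_i\varrho_i$ | $\lambda\varrho_0$ |
| EM | $\gamma_i+\gamma_i^2z_i(\varrho_i-1)$ | $\lambda+\lambda^2z_0(\varrho_0-1)/n$ |

**Theorem 4.1.** *For every $m$ divisible by 4, there is a real instance with $n=O(m)$ rows, unit-norm columns and condition number below 3, with the following properties under the flat hyperprior.*

*(a) At every $10^{-5}$-stationary point, $\mu_i>1/2$ for all $i$.*

*(b) Start any of the three rules at $\gamma=10^{-5}\mathbf 1$, $\lambda=1$. At every iteration $t<1.001^m$, at least half of the entries of $\mu$ are below $10^{-4}$.*

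*Proof.* Let $\kappa=10^{-3}$, $\sigma=10^{-5}$ and $N=10^6m$. Arrange the columns in $m/2$ consecutive stages of two columns each. Define a matrix $G$ with unit diagonal, entry $-3/4$ within a stage, entry $-\kappa$ between columns of adjacent stages, and zeros elsewhere. Its off-diagonal absolute row sums are at most $0.754$, so its spectrum lies in $[0.246,1.754]$.

Let $h_i=1+\kappa/2$ in the first stage and $h_i=1-\kappa/2$ elsewhere. Set

$$\Phi=\begin{pmatrix}G^{1/2}\\0\end{pmatrix},\qquad y=\begin{pmatrix}G^{-1/2}h\\ \mathbf 1_N\end{pmatrix}.$$

**(i) The noise level stays near one.** At every point, $N\le\|r\|^2\le N+5m$ and $N\le\lambda z_0\le N+m$. Hence $\lambda\varrho_0=\|r\|^2/(\lambda z_0)$ lies within $\sigma/2$ of 1. Each rule moves $\lambda$ to a value between $\lambda$ and $\lambda\varrho_0$, so all iterates have $|\lambda-1|\le\sigma$. The same bound holds whenever $|D_0|\le\sigma$.

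**(ii) Bounds on the scores.** Put $b_i=h_i+\sum_{l\ne i}|G_{il}|\mu_l$. From $\lambda u=h-G\mu$ and $\mu_i=\gamma_iu_i$, we get

$$u_i=\frac{b_i}{\gamma_i+\lambda},\qquad \mu_i=\frac{\gamma_ib_i}{\gamma_i+\lambda}.$$

The second equation defines a contraction that preserves $[0,5]^m$. Thus $0\le\mu_i\le b_i\le5$. We also have

$$z_i\le\frac1{\gamma_i+\lambda},\qquad \lambda z_i\ge1-\sum_lG_{il}^2\min\{5,\gamma_l/\lambda\}.\tag{1}$$

The first bound uses $\Pi\succeq\lambda I+\gamma_i\phi_i\phi_i^T$. The second uses $G\succeq I/5$ and the identity $\lambda z_i=\min_w\|\phi_i-\Phi w\|^2+\lambda w^T\Gamma^{-1}w$.

**(iii) Stationary points activate every stage.** At a σ-stationary point, $b_i^2/(\gamma_i+\lambda)\le\varrho_i\le1+\sigma$. Therefore

$$\mu_i\ge b_i-(1+3\sigma)/b_i.$$

Consider the first stage, or a stage whose predecessor has both weights above $1/2$. Let $\mu_i=\vartheta$ be its smaller weight. Then $b_i\ge b:=1+\kappa/2+3\vartheta/4$. If $\vartheta\le1/2$, then $b\le3/2$, and

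$$\vartheta\ge(b-1)(1+1/b)-3\sigma\ge\tfrac53\big(\tfrac\kappa2+\tfrac34\vartheta\big)-3\sigma>\vartheta.$$

This is impossible, so induction proves (a).

**(iv) Each stage waits longer than its predecessor.** Call a stage *low* if both its variances are at most σ. For a column in a low stage, (ii) gives

$$\mu_i\le6\sigma,\qquad b_i\le1+21\kappa,\qquad 1-4\sigma\le\lambda z_i\le1.$$

It follows that $\varrho_i\le(1+6\sigma)b_i^2\le1+50\kappa$. If the stage is not the first and its neighbors are also low, then $b_i\le1-0.45\kappa$ and $\varrho_i\le1-\kappa/2$.

Use the potential $-2\log\gamma_i$ for Min-Min, $-\log\gamma_i$ for MacKay, and $1/\gamma_i$ for EM. The EM increment equals $z_i(1-\varrho_i)/(1+\gamma_iz_i(\varrho_i-1))$. In all three cases, the potential of a low column falls by at most $55\kappa$ per step. If its stage is not the first and the neighboring stages are low, it rises by at least $0.45\kappa$.

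Let $T_j\ge1$ be the first time that stage $j$ is not low, with $T_j=\infty$ for a missing stage. To leave the low state, a potential must fall below its initial value. For $j\ge2$, this gives

$$T_j\ge1.008\min\{T_{j-1},T_{j+1}\}.$$

If $\min_{l\ge j}T_l$ is finite, a stage attaining it has a neighbor that leaves the low state earlier. That neighbor must be stage $j-1$. By induction, $\min_{l\ge j}T_l\ge1.008^{j-1}$. Taking $j=m/4+1$ proves (b). □

On these instances $\Delta=O(m)$. The modified method of Lemma 2.2 therefore reaches a $10^{-5}$-stationary point in $O(m^2)$ steps. The delay comes from the inability of the standard rules to restore a small variance quickly.

## 5. Discussion and Limitation

Convergence guarantees for SBL cannot be upgraded to polynomial-time guarantees at high precision unless CLS collapses to polynomial time. For the flat hyperprior, a polynomial-time guarantee of reaching a local optimum would imply P = NP. At moderate precision the problem is tractable, although the three standard rules can fail to solve it efficiently.

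All of these are worst-case results, and our dictionaries have more rows than columns. The instances in Section 3 are finely tuned and have very small differences in objective value. For the CLS results, Lemma 2.2 shows that this is unavoidable. The instances for Theorem 3.3 have nearly parallel columns. The Inverse-Gamma instances have columns that are both nearly parallel and exponentially large, so they do not address normalized data with a small $b_0$. Theorems 3.2, 3.3 and 4.1 are proved only for the flat hyperprior. We leave the complexity under random data open.

## A. Proof of Theorem 3.2 and the Flat Case of Theorem 3.1

Let $F(x)=x^TMx+q^Tx$ on $\mathbb R_+^k$, and put $m=2k$. The letter $C$ denotes absolute constants that may change from line to line. Take $n=m^{C_0}$ for a sufficiently large absolute integer $C_0$, and let $y=\mathbf 1_n$.

**(i) Construction.** All columns will satisfy $\phi_i^Ty=1$. Write $G=\Phi^T\Phi$ and $g=\gamma/\lambda=(a,b)$, where $a,b\in\mathbb R^k_+$. Define

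$$S(g)=\lambda y^T\Pi^{-1}y=n-\mathbf 1^T(I+\operatorname{diag}(g)G)^{-1}g.$$

At fixed $g$, the best noise level is $S/n$. Up to a constant, the resulting objective is

$$\mathcal P(g)=\log|I+\operatorname{diag}(g)G|+n\log(S(g)/n).$$

Expansion at zero gives

$$\partial_i\mathcal P(0)=G_{ii}-1,\qquad \partial_i\partial_j\mathcal P(0)=1-\tfrac1n-(1-G_{ij})^2.$$

For small $\eta>0$, put

$$H=\Big(1-\frac1n\Big)\begin{pmatrix}I&-I\\-I&I\end{pmatrix}+\eta\begin{pmatrix}0&M\\M&0\end{pmatrix},\qquad \hat q=(q,0).$$

Choose $G_{ii}=1+\eta^3\hat q_i$, and $G_{ij}=1-\sqrt{1-1/n-H_{ij}}$ for $i\ne j$. Then $G$ is within $m^C/n$ of the matrix $G_0$ that has unit diagonal, entry $1-\sqrt2$ between $a_j$ and $b_j$, and zeros elsewhere. The eigenvalues of $G_0$ are $\sqrt2$ and $2-\sqrt2$. Hence $G\succeq I/2$, and $\Phi$ has condition number below $1.6$.

Such a $\Phi$ exists: take $\mathbf 1_n\mathbf 1_m^T/n+U(G-\mathbf 1_m\mathbf 1_m^T/n)^{1/2}$, where the columns of $U$ are orthonormal and orthogonal to $y$. Round each column to a rational point of the hyperplane $\phi^Ty=1$, changing $G$ by $O(\eta^4)$. If $q=0$, also keep $\|\phi_i\|=1$ exactly, by stereographic projection from a coordinate vector. We obtain

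$$\nabla\mathcal P(0)=\eta^3\hat q+O(\eta^4),\qquad\nabla^2\mathcal P(0)=H+O(\eta^4),\tag{2}$$

with $\nabla\mathcal P(0)=0$ when $q=0$. Since $n-2m\le S\le n$, the vector $y$ is outside $\operatorname{range}\Phi$.

**(ii) Stationarity passes to $\mathcal P$.** Consider an ε-stationary point with ε small. The identity $\sum_{i=0}^mD_i=n-S/\lambda$ gives $n\lambda/S=1+O(\epsilon)$, so $\lambda\ge1/2$. Since $\partial_i\mathcal P=\lambda z_i-\lambda u_i^2\,(n\lambda/S)$, it follows that

$$|g_i\partial_i\mathcal P|=O(\epsilon),\qquad\partial_i\mathcal P\ge-O(\epsilon).\tag{3}$$

From $G\succeq I/2$ we get $\|\mu\|^2\le4m$ and $\gamma_iz_i\ge g_i/(2+g_i)$. The condition $\gamma_iz_i\le\mu_i^2/\gamma_i+\epsilon$ then gives $g\in[0,32m]^m$.

**(iii) The radial derivative excludes distant points.** Substituting $G=G_0$ and $1/n=0$ turns $\mathcal P$ into a sum $\mathcal P_0$ of identical functions of the pairs $(a_j,b_j)$. For one pair, put $s=a_j+b_j$, $p=a_jb_j$ and $\alpha=2\sqrt2-2$. Its contribution is

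$$\log(1+s+\alpha p)-\frac{s+(\alpha+2)p}{1+s+\alpha p}.$$

Applying $a_j\partial_{a_j}+b_j\partial_{b_j}$ gives

$$\frac{(a_j-b_j)^2+(3\alpha-2)sp+2\alpha^2p^2}{(1+s+\alpha p)^2}.$$

Here $3\alpha>2$ and $s^3=s(a_j-b_j)^2+4sp$. On $[0,32m]^m$ we therefore have

$$g^T\nabla\mathcal P_0(g)\ge m^{-C}\big(\|a-b\|^2+\|g\|^3\big).$$

On this box, the third derivatives of $\mathcal P-\mathcal P_0$ are at most $m^C/n$. Its Hessian at zero differs from that of $\mathcal P$ by the Hessian of $\frac12\|a-b\|^2$. Taylor's theorem, (2), and the choice of $C_0$ give

$$g^T\nabla\mathcal P(g)\ge g^T\nabla\mathcal P(0)+m^{-C}\|a-b\|^2+2\eta\,a^TMb-O(\eta^4)\|g\|^2.$$

Now suppose that $x^TMx\ge\|x\|^2$ on the orthant. Then $2a^TMb\ge\|a\|^2-O(\|a-b\|^2)$. For small η,

$$g^T\nabla\mathcal P(g)\ge g^T\nabla\mathcal P(0)+m^{-C}\|a-b\|^2+\tfrac\eta4\|g\|^2.\tag{4}$$

**(iv) CLS-hardness.** Take $F$ from Lemma 2.4(a), and let $\epsilon\le\eta^7$. By (2)–(4), $\|g\|=O(\eta^2)$ and $\|a-b\|=O(\eta^{5/2})$. With $x=a/\eta^2$, Taylor's theorem gives

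$$\partial_{a_j}\mathcal P+\partial_{b_j}\mathcal P=\eta^3\big(\partial_jF(x)+O(\sqrt\eta)\big).$$

By (3), the left side is at least $-O(\eta^7)$. It is $O(\eta^4)$ if both $a_j,b_j\ge\eta^3$. Otherwise $x_j=O(\sqrt\eta)$. Thus $x$ is an $O(\sqrt\eta)$-KKT point of $F$, which proves the flat case of Theorem 3.1.

Suppose instead that we know only the relevance vectors of an exact stationary point. For a suitable $\theta=O(\sqrt\eta)$, impose $x\ge0$ and $\partial_jF(x)\ge-\theta$ for all $j$. If both columns of pair $j$ are relevant, also impose $\partial_jF(x)\le\theta$. Otherwise impose $x_j\le\theta$. This linear program is feasible by the preceding argument, and every solution is a θ-KKT point.

**(v) NP-hardness.** Let $W$ be the adjacency matrix of a graph on $k$ vertices with independence number $\alpha(W)$. Let $\nu\in(1,k)$ be half an odd integer. Deciding whether $\alpha(W)>\nu$ is NP-hard. By Motzkin & Straus (1965),

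$$x^T(W+I)x\ge(\mathbf 1^Tx)^2/\alpha(W)\qquad(x\ge0).\tag{5}$$

Take $q=0$ and $M=2k\big(\nu(W+I)-\mathbf 1\mathbf 1^T\big)$.

If $\alpha(W)<\nu$, then (5) gives $x^TMx\ge\|x\|^2$ on the orthant. By (3) and (4), every stationary point has $\gamma=0$.

If $\alpha(W)>\nu$, let $x$ be the indicator of a maximum independent set. Then $x^TMx<0$. By (2), $\mathcal P$ has zero gradient at the origin and negative curvature along $(x,x)$. Hence no local minimizer of $\mathcal L$ has $\gamma=0$. The relevance vectors of any local minimizer distinguish the two cases. □

## B. Proof of Theorem 3.3 and the Inverse-Gamma Case of Theorem 3.1

### B.1. A Dictionary of Nearly Parallel Pairs

For $K,Y>0$, a matrix $A\in\mathbb R^{N\times k}$ of full column rank, and $p\in\mathbb R^N$, let

$$\Phi=\begin{pmatrix}KI&KI\\0&A\end{pmatrix},\qquad y=\begin{pmatrix}KY\mathbf 1\\p\end{pmatrix}.$$

Denote the two groups of variances by $\gamma,\gamma'$, and the corresponding posterior means by $\mu,\mu'$. Put

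$$t_j=\gamma_j+\gamma_j',\qquad v_j=t_j+\lambda/K^2,\qquad s_j=\gamma_j'/v_j,\qquad\Omega=\operatorname{diag}\big(v_js_j(1-s_j)\big).$$

Also put $G=A^TA$ and $e=A^T(p-YAs)$.

Given the first block of $y$, the second group of weights has law $\mathcal N(Ys,\Omega)$. Factoring the Gaussian density and applying the Woodbury identity gives

$$\begin{aligned}\log|\Pi|+y^T\Pi^{-1}y={}&2k\log K+\sum_j\Big(\log v_j+\frac{Y^2}{v_j}\Big)+N\log\lambda+\log\Big|I+\frac{\Omega G}{\lambda}\Big|\\&+\frac{\|p-YAs\|^2-e^T(\lambda I+\Omega G)^{-1}\Omega e}{\lambda}.\end{aligned}\tag{6}$$

With $\bar w=G^{-1}A^Tp$, the posterior means are

$$\mu'=Ys+(\lambda I+\Omega G)^{-1}\Omega G(\bar w-Ys),\qquad\mu_j=\frac{\gamma_j\,(Y-\mu_j')}{\gamma_j+\lambda/K^2}.\tag{7}$$

The matrix $(\lambda I+\Omega G)^{-1}\Omega G$ is a contraction in the norm defined by $G$. In both constructions below, $Y$, $\bar w$ and the condition number of $G$ are $O(1)$. Hence $\mu$ and $\mu'$ are $O(1)$ for all values of the hyperparameters.

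### B.2. Proof of Theorem 3.3

**(i) Construction.** Let $Q(s)=\frac14\|s\|^2+s^TBs+q^Ts$, where $B$ has zero diagonal. Every quadratic in Lemma 2.4(b) is, up to a constant, a positive multiple of some $Q(\frac34x)$.

Take $K=2$, $Y=1$ and $N=5k$. For a small rational δ, put $\tau=\delta^2$ and

$$A_1=\delta\big(I+\tfrac\tau2B\big),\qquad\zeta_j=\tfrac12\big((A_1^TA_1)_{jj}-\tau^2q_j\big).$$

Stack $A_1$, $\operatorname{diag}(\zeta)$ and $3k$ zero rows to form $A$. Let $p=(0_k,\mathbf 1_k,2\cdot\mathbf 1_k,0_{2k})$, so that $\|p\|^2=N$. Then $G$ and $A^Tp$ are polynomials in τ, with

$$G=\tau I+\tau^2\big(B+\tfrac14I\big)+O(\tau^3),\qquad A^Tp=\tfrac\tau2\mathbf 1-\tfrac{\tau^2}2q+O(\tau^3).$$

By (6), up to a constant, $\mathcal L=\mathcal L_0+\tau\mathcal L_1+\tau^2\mathcal L_2+O(\tau^3)$ on the bounded regions used below. Writing $\omega_j=s_j(1-s_j)$,

$$\mathcal L_0=\sum_j\Big(\log v_j+\frac1{v_j}\Big)+N\Big(\log\lambda+\frac1\lambda\Big),\qquad\mathcal L_1=\frac1\lambda\sum_j(v_j-1)\omega_j.$$

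At $v=\mathbf 1$ and $\lambda=1$,

$$\mathcal L_2=Q(s)+\sum_j\Big(\tfrac14\omega_j-\tfrac12\omega_j^2-\omega_j\big(\tfrac12-s_j\big)^2\Big)=Q(s)+\tfrac12\sum_j\omega_j^2.$$

**(ii) Location of stationary points.** At a stationary point, the zero rows give $\lambda z_0\ge3k$ and $\|r\|^2\ge4k$. Since $\|y\|^2=9k$ and $n=6k$, the equation $D_0=0$ gives $1/2\le\lambda\le3$.

Consider the largest prior variance $\gamma_i$ among all $2k$ columns. If it is at least 1, then $\gamma_iz_i\ge4/(3+9k)$. The equation $\gamma_iz_i=\mu_i^2/\gamma_i$ and (7) therefore bound all variances by $O(1)$.

In this region, $\nabla(\mathcal L-\mathcal L_0)=O(\tau)$. With $d_j=(v_j-1)/v_j^2$, stationarity gives

$$d_j\ge-O(\tau),\qquad t_jd_j=O(\tau),\qquad\tfrac14\sum_jd_j+N\frac{\lambda-1}{\lambda^2}=O(\tau).$$

The first and third relations imply $v_j\ge1-O(\tau)$ and $\lambda\le1+O(\tau)$. Hence $t_j\ge1/2$. The second and third now give $v_j=1+O(\tau)$ and $\lambda=1+O(\tau)$.

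**(iii) The reduced objective.** Use the coordinates $(v,\lambda,x)$, where $x_j=\gamma_j'/t_j\in[0,1]$. Then $s_j=x_j(1-\lambda/(4v_j))$. On the box where $v_j,\lambda\in[0.9,1.1]$, the objective is strongly convex in $(v,\lambda)$ and has an interior minimizer. Call the minimum $\Psi(x)$.

A stationary point of $\mathcal L$ gives a KKT point of Ψ on $[0,1]^k$. A local minimizer gives a local minimizer. In both cases, (7) gives $\mu'=\frac34x+O(\tau)$.

All derivatives of $\mathcal L$ in $(v,\lambda,x,\tau)$ through order six are $O(1)$. By the implicit function theorem, the derivatives of Ψ in $(x,\tau)$ through order five are $O(1)$. At $(v,\lambda)=(\mathbf 1,1)$, the Hessian of $\mathcal L_0$ is $\operatorname{diag}(1,\dots,1,N)$. There $\mathcal L_1$ vanishes, and its gradient in $(v,\lambda)$ is $(\omega,0)$. Minimization therefore contributes $-\frac12\tau^2\sum_j\omega_j^2$, and

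$$\Psi(x)=\text{const}+\tau^2Q\big(\tfrac34x\big)+O(\tau^3).\tag{8}$$

The error bound also holds for the first two derivatives in $x$.

At $x=0$, the minimizer is exactly $(\mathbf 1,1)$. Formula (6) then gives $\partial_{s_j}\mathcal L=G_{jj}-2\zeta_j-\zeta_j^2=\tau^2q_j$. In particular, $\nabla\Psi(0)=0$ when $q=0$.

**(iv) CLS-hardness.** Given a quadratic $f$ on the box and a small ε, add variables $a,b\in[0,1]^k$ and define

$$f_1(x,a,b)=f(x)+\epsilon\sum_j\big[a_j(x_j-2\epsilon)+b_j(1-x_j-2\epsilon)\big].$$

Apply the reduction of Lemma 2.4(b) to $f_1$, and then the construction in (i). By (8), for suitable parameters, every stationary point gives an $\epsilon^2$-KKT point $(x,a,b)$ of $f_1$. A $1/3$-approximation of $\mu'$ gives estimates $\hat a,\hat b$ with error at most $4/9+O(\tau)$.

If $\hat a_j\ge1/2$, then $a_j>\epsilon^2$, so $x_j\le3\epsilon$. If $\hat a_j<1/2$, then $a_j<1-\epsilon^2$, so $x_j\ge\epsilon$ and $\partial_jf(x)\le2\epsilon$. In the same way, $\hat b_j$ certifies either $x_j\ge1-3\epsilon$ or $\partial_jf(x)\ge-2\epsilon$.

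For each $j$, impose the certified inequality $x_j\le3\epsilon$ or $\partial_jf(x)\le2\epsilon$, together with the one certified by $\hat b_j$. This is a feasible linear program on the box. Every solution is a $3\epsilon$-KKT point of $f$.

**(v) NP-hardness.** Take $W$ and ν as in Appendix A, and put $M=\nu(2W+I)-\mathbf 1\mathbf 1^T$. Choose $Q$ with $q=0$ to be a positive multiple of $s^TMs$. For some $\theta>0$ independent of τ, (8) gives

$$\nabla^2\Psi=\tau^2\big(\theta M+O(\tau)\big),\qquad\nabla\Psi(x)=\tau^2\big(\theta Mx+O(\tau)\|x\|\big).$$

If $\alpha(W)<\nu$, then (5) gives $x^T\nabla\Psi(x)>0$ for $x\ne0$. The only KKT point is $x=0$.

If $\alpha(W)>\nu$, we claim that every local minimizer has a coordinate equal to 1. The origin is not a local minimizer, because the curvature along a maximum independent set is negative. Suppose that $x\ne0$ is a local minimizer with all coordinates below 1. Its support contains no edge $\{i,j\}$, since $M$ has curvature $-2\nu$ along the difference of the two coordinate vectors. On the support, $M$ therefore equals $\nu I-\mathbf 1\mathbf 1^T$. All eigenvalues of this matrix have absolute value at least $1/2$. The gradient cannot vanish on the support, which is a contradiction.

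Thus $\|\mu'\|_\infty$ is $O(\tau)$ in the first case and $3/4+O(\tau)$ in the second. An approximation within $1/3$ distinguishes them. □

### B.3. The Inverse-Gamma Case

We reduce from Lemma 2.5, with data $(M,q)$ in dimension $k$. Constants may depend on $c$ and β.

**(i) Construction.** Define

$$\kappa_*=\frac{1+c}{1+2c},\qquad Y_*^2=\frac{4\beta(1+c)}c,\qquad N_0=1+\Big\lceil\frac{kY_*^2(c+2)}\beta\Big\rceil,\qquad N=k+N_0,$$

$$\lambda_*=\frac{N_0+\beta}{N+c},\qquad\nu=\frac{4c\kappa_*\lambda_*}{Y_*^2},\qquad\Lambda=1+\sum_{i,j}|M_{ij}|.$$

For small rational η, let $K=\eta^{-2}$. Choose a rational $Y$ such that $\kappa:=Y^2/(Y^2+4\beta)$ satisfies

$$(1+2c)\kappa-(1+c)=c\kappa_*\Lambda\eta^2+O(\eta^3).$$

Then $Y^2=Y_*^2+O(\eta^2)$. Choose a rational square matrix $\bar A$ such that $\bar G=\bar A^T\bar A$ satisfies

$$\bar G-\frac{\operatorname{diag}(\bar G_{11},\dots,\bar G_{kk})}{1+2c}=\nu(M+\Lambda I)+O(\eta).$$

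The exact solution of this equation satisfies $\bar G\succeq\nu I$, so rounding its Cholesky factor gives such an $\bar A$. Finally, set

$$A=\begin{pmatrix}\eta\bar A\\0\end{pmatrix},\qquad p=\begin{pmatrix}\tfrac Y2\big(\eta\bar A\mathbf 1-\eta^2\nu\bar A^{-T}q\big)\\ \mathbf 1_{N_0}\end{pmatrix},\qquad\epsilon=\eta^4.$$

**(ii) Location of approximate stationary points.** At an ε-stationary point, every prior variance is at least $\beta/(c+2)$. By the upper bound on $D_i$ and (7), it is also $O(1)$. Moreover, $\lambda\ge\beta/(n+c+1)$. The zero rows and the Gaussian factorization used in (6) give

$$N_0+c-\epsilon\le\frac{\|r\|^2+\beta}\lambda\le y^T\Pi^{-1}y+\frac\beta\lambda\le\sum_j\frac{Y^2}{t_j}+\frac{O(1)}\lambda\le N_0-1+\frac{O(1)}\lambda.$$

Hence $\lambda=O(1)$. Put $x_j=(\gamma_j'-\gamma_j)/t_j$. The quantities $t_j$, $\lambda$, $1-x_j^2$ and their reciprocals are all $O(1)$. The gradient of $\mathcal L$ in $(t,x,\lambda)$ is therefore $O(\eta^4)$.

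**(iii) Expansion.** In this region, (6) gives

$$\mathcal L=\text{const}+(N+c)\log\lambda+\frac{N_0+\beta}\lambda+\sum_j\psi(t_j,x_j)+\frac{\eta^2}{4\lambda}E(t,x)+O(\eta^4),$$

with the same error bound for the gradient. Here

$$\psi(t,x)=(1+2c)\log t+\frac1t\Big(Y^2+\frac{4\beta}{1-x^2}\Big)+c\log(1-x^2),$$

$$E(t,x)=Y^2x^T\bar Gx+\sum_j\bar G_{jj}t_j(1-x_j^2)+2\nu Y^2\eta\,q^Tx.$$

The equations for λ and $t_j$ yield $\lambda=\lambda_*+O(\eta^2)$ and $t_j=T(x_j)+O(\eta^2)$, where

$$T(x)=\frac{Y^2+4\beta/(1-x^2)}{1+2c}.$$

Let $h(x)=\psi(T(x),x)$. Up to a constant, $h(x)=(1+2c)\log(1-\kappa x^2)-(1+c)\log(1-x^2)$. Hence

$$h'(x)=\frac{2x\big(c\kappa x^2-c\kappa_*\Lambda\eta^2+O(\eta^3)\big)}{(1-x^2)(1-\kappa x^2)}.\tag{9}$$

**(iv) Recovery of the quartic solution.** Apply $\partial_{x_j}+T'(x_j)\partial_{t_j}$ to $\mathcal L$. On the curve $t=T(x)$ we have $\psi_{xt}+T'\psi_{tt}=0$. The contribution of ψ is therefore $h'(x_j)+O(\eta^4)$. In the term containing $E$, replacing $(t_j,\lambda)$ by $(T(x_j),\lambda_*)$ also costs $O(\eta^4)$. By the choice of $\bar G$ and ν,

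$$h'(x_j)+2c\kappa_*\eta^2\big[((M+\Lambda I)x)_j+\eta q_j\big]=O\big(\eta^4+\eta^3\|x\|_\infty\big).\tag{10}$$

At a coordinate of largest absolute value, (9) and (10) give $\|x\|_\infty^3=O(\eta^2\|x\|_\infty+\eta^3)$. Hence $\xi=x/\eta$ is $O(1)$. Dividing (10) by $2c\kappa_*\eta^3$ now gives

$$\xi^{\circ3}+M\xi+q=O(\eta).$$

For small η, this solves the problem in Lemma 2.5. □

## C. Proof of Lemma 2.5

Start with a quadratic $f$ on $[-1,1]^k$, obtained by rescaling the unit box, and a target accuracy ε. Choose $C_f\ge1$ such that $\|\nabla f(x)\|_1\le C_f(1+\|x\|_\infty)$ on $\mathbb R^k$. Put $R=8C_f$.

**(i) A quartic that replaces the box.** Introduce variables $\upsilon_{j,l}$ for $0\le l\le L$, with $\upsilon_{j,0}=x_j$. For parameters $H\ge1$ and $\sigma>0$, define

$$F(\upsilon)=f(x)+\sum_j\Big(\upsilon_{j,L}^2+H\sum_{l=1}^LV(\upsilon_{j,l-1},\upsilon_{j,l})\Big),\qquad V(a,b)=(b-a^2)^2+6\sigma^2a^2b^2+2\sigma^4b^4.$$

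Suppose that $\|\nabla F\|_\infty\le\epsilon_1\le1/(k2^{L+1})$. Put

$$d_{j,l}=\upsilon_{j,l}-\upsilon_{j,l-1}^2,\qquad\rho^2=\sum_j\Big(\upsilon_{j,L}^2+H\sum_ld_{j,l}^2\Big).$$

Backward induction from $\upsilon_{j,l-1}^2\le|\upsilon_{j,l}|+\rho$ gives $|\upsilon_{j,l}|\le\rho+2$ and $x_j^2\le2(\rho+2)$.

Apply the operator $\sum_{j,l}2^l\upsilon_{j,l}\partial_{j,l}$ to $F$. It multiplies each $d_{j,l}^2$, and each displayed nonnegative monomial, by a factor of at least 1. Consequently,

$$\rho^2\le|x^T\nabla f(x)|+\rho+2\le4C_f(\rho+2).$$

Thus $\rho+2\le R$. All variables are bounded by $R$, and $|d_{j,l}|\le R/\sqrt H$.

**(ii) Recovery of a KKT point.** Fix $j$, omit it from the subscripts, and put $m_l=2Hd_l$. Up to errors of size $\epsilon_1+O(H\sigma^2)$, the stationarity equations are

$$m_L=-2\upsilon_L,\qquad m_l=2\upsilon_lm_{l+1}\quad(1\le l<L),\qquad\partial_jf=2\upsilon_0m_1.$$

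Hence $\partial_jf=-2^{L+1}\upsilon_0\cdots\upsilon_L$, with the error multiplied by at most $(2R+1)^{L+1}$. For large $H$, forward induction also gives $|\upsilon_l-x_j^{2^l}|\le(2R+2)^lR/\sqrt H\le1$.

Let $J=2^{L+1}$. Given $L$, choose $H$ large, and then σ and $\epsilon_1$ small, so that

$$|\partial_jf(x)+Jx_j^{J-1}|\le\epsilon/4,\qquad|x_j|^{J/2}\le R+1.\tag{11}$$

To fix $L$, take $\epsilon'\le\epsilon$ such that changing $x$ by $\epsilon'$ in each coordinate changes each partial derivative by at most $\epsilon/2$. Choose $L$ so that $(R+1)^{2/J}\le1+\epsilon'$ and $J(1-\epsilon')^{J-1}\le\epsilon/4$. Then $L$ is polynomial in the input length, and $H,\sigma,\epsilon_1$ have polynomial bit length.

By (11), $|x_j|\le1+\epsilon'$. If $x_j>-1+\epsilon'$, then $\partial_jf\le\epsilon/2$. If $x_j<1-\epsilon'$, then $\partial_jf\ge-\epsilon/2$. Clipping $x$ to the box gives an ε-KKT point.

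**(iii) Separation of the fourth powers.** With $T=1/(6\sigma)$, the polynomial

$$V(a,b)-\tfrac12\big[(a+T-\sigma b)^4+(a-T+\sigma b)^4+2(T+\sigma b)^4\big]$$

has degree at most two. Hence

$$\frac{F(\upsilon)}{2H}=\tfrac14\|B\upsilon+b\|_4^4+Q(\upsilon)$$

for a rational matrix $B$ of full column rank, a rational vector $b$, and a quadratic $Q$. Let $B^+=(B^TB)^{-1}B^T$ and $P=I-BB^+$. Define

$$\hat F(\xi)=\tfrac14\|\xi\|_4^4+Q\big(B^+(\xi-b)\big)+\tfrac{H'}2\|P(\xi-b)\|^2.$$

Its gradient has the required form $\xi^{\circ3}+M\xi+q$.

In this last step, $O(\cdot)$ may depend on $F$ but not on $H'$. Suppose that $\|\nabla\hat F(\xi)\|_\infty\le\epsilon_2\le1$. Taking the inner product with $\xi-b$ gives

$$\|\xi\|_4^4+H'\|P(\xi-b)\|^2=O(1+\|\xi\|^3).$$

Thus $\xi=O(1)$ and $P(\xi-b)=O(H'^{-1/2})$. Put $\upsilon=B^+(\xi-b)$, so that $B\upsilon+b=\xi-P(\xi-b)$. Since $B^TP=0$,

$$\frac{\nabla F(\upsilon)}{2H}=B^T\nabla\hat F(\xi)+O(H'^{-1/2}).$$

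For large $H'$ and small $\epsilon_2$, this gives $\|\nabla F(\upsilon)\|_\infty\le\epsilon_1$. Part (ii) completes the reduction. □
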